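\documentclass[a4paper,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title[Persistent links as memory]{Persistent links as memory: optimal online inference in two-group dynamic stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well communities can be tracked online in the dynamic stochastic block model with group and link persistence, for two symmetric assortative groups, fixed mean degree and known parameters. An algorithm may perform any computation on a fixed number of recent snapshots, but it carries only $o(N\log N)$ further bits from one step to the next, where $N$ is the number of nodes. We prove that its long-run overlap is at most that of belief propagation along time-respecting paths. With free access to random bits, this value is approached from a cold start by an algorithm that carries $O(N)$ bits. The resulting detectability threshold is the inverse of the top eigenvalue of an explicit matrix. It lies strictly above the threshold predicted for inference from the full history, and between the two, tracking takes $\Theta(N\log N)$ bits. At a fixed rate of link creation the threshold strictly decreases with link persistence: surviving links serve as a memory for which the observer does not pay.
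\end{abstract}

\maketitle

A temporal network \cite{HS} usually arrives one snapshot at a time, and whoever follows its communities must decide what to keep from the past. A few numbers per node cost $O(N)$ bits. The links of even one sparse snapshot cost order $N\log N$ bits. In this paper we compute what can be achieved by an observer who can afford the former but not the latter.

For a static block model with two symmetric groups, the detectability threshold was predicted in \cite{DKMZ} and proved in \cite{MNS1,MNS2,Mas}. Ghasemian et al.\ \cite{Gha} predicted how far it drops when the groups evolve as Markov chains and the whole history is available; see also \cite{DCT}. Barucca, Lillo, Mazzarisi and Tantari \cite{BLMT} added link persistence. They found that copied links hinder single snapshot inference, and in their full dynamic method such links are deleted. They closed by asking for algorithms that reach optimality while keeping the flexibility of a snapshot-based method, and for online methods that need only a few past snapshots.

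A natural candidate is to pass node marginals from one step to the next, as in \cite{BK,MKTZ}. The difficulty is to rule out a cleverer use of the memory. Wu et al.\ \cite{Wu} prove lower bounds for local streaming algorithms on a growing block model, and leave general memory-bounded algorithms open. Jain et al.\ \cite{JKLM} treat message passing with a bounded alphabet on trees. Memory-limited algorithms for static block models are given in \cite{YLP}. Lower bounds for arbitrary memory-bounded algorithms are known in other learning and planted problems \cite{Raz,GHPS}, where they concern orders of magnitude rather than exact accuracies.

We answer the question of \cite{BLMT} for two groups and known parameters, at every fixed mean degree and signal strength. Among \emph{all} algorithms with a fixed window of snapshots and $o(N\log N)$ further bits, belief propagation (BP) along time-respecting paths is optimal in the long run (Theorem~\ref{th:main}). We compute its threshold (Theorem~\ref{th:thr}), and no finite window reaches that of the full history. Link persistence turns out to have a second role. A copied link carries no new information, but as long as it survives, later evidence can be sent back through it.

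The lower bound rests on a compression argument. Samples from the posterior are correlated across links, so about $\log N$ of them save a constant fraction of the $N\log N$ bits that describe the expired links. An observer who cannot describe those links must therefore have lost the correlations across them, and keeps only the messages they delivered.

Section~\ref{sec:model} defines the model and the algorithms. Section~\ref{sec:tree} states the results and analyses the limiting tree. Section~\ref{sec:lower} proves the bound on all algorithms, and Section~\ref{sec:alg} gives an algorithm that approaches it. Section~\ref{sec:comp} compares online and full dynamic inference.

\section{Definition of the model and of online inference}\label{sec:model}

We use the model of \cite{BLMT} with two groups. Each of $N$ nodes has an independent trajectory of spins $g_i^t\in\{\pm1\}$, $t\ge0$, with $g_i^0$ uniform. At each step the spin is kept with probability $\eta$ and otherwise redrawn uniformly. Put
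\[
p^t_{ij}=\frac cN\,(1+a\,g_i^tg_j^t).
\]
Given the spins, the pairs evolve independently. The entry $A^0_{ij}$ is Bernoulli$(p^0_{ij})$. For $t\geq1$, the entry $A^t_{ij}$ is copied from $A^{t-1}_{ij}$ with probability $\xi$ and otherwise redrawn as Bernoulli$(p^t_{ij})$. The parameters $a\in(0,1]$, $c>0$, $\eta\in(0,1)$ and $\xi\in[0,1)$ are known and fixed as $N\to\infty$.

Fix an integer $\tau\ge0$. At time $t$, an \emph{online algorithm with window $\tau$} reads the snapshots $A^{t-\tau},\dots,A^t$ (those with nonnegative index), its previous state $M_{t-1}$, the time $t$, and a random string $\omega$ independent of the model. From these it computes, by arbitrary functions, a new state $M_t$ and an estimate $\hat g^t\in\{\pm1\}^N$. Its \emph{memory} is the number of bits of the state. The string $\omega$ and the working space within a step are not charged. Performance is measured by the overlap
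\[
q^t=\Big|\frac1N\sum_i\hat g_i^tg_i^t\Big|.
\]

A link is \emph{visible} if it belongs to a snapshot in the window. We write
\begin{equation}
\lambda=c(1-\xi),\qquad\kappa=a^2\lambda,\qquad\theta=\eta^2,\qquad w_\ell=\xi^{\max(\ell-\tau,0)}\quad(\ell\ge0),
\end{equation}
with $0^0=1$. In the limit, $\lambda$ is the number of new links per node and step, and $w_\ell$ is the probability that a link is visible $\ell$ steps after its birth. Entropies $H$ and mutual informations $I$ are in nats.

\section{Time-respecting inference}\label{sec:tree}

Consider the following random tree with root $o$. For each $b\ge1$, every node has a Poisson$(\lambda)$ number of links to children, \emph{born} at time $b$. Each link has an independent \emph{expiry} $d\ge b$ with $\P(d\ge b+\ell)=w_\ell$, and is visible at times $b,\dots,d$. We call $(b,d)$ its marks.

Each node $v$ has spins $g_v^s$, $s\ge0$. Join $(v,s)$ to $(v,s+1)$ by a bond of correlation $\eta$. For each link $vv'$ born at $b$, join $(v,b)$ to $(v',b)$ by a bond of correlation $a$. These bonds form a tree, on which the spins are broadcast: they are uniform, and their products across bonds are independent, with the correlations as means. A \emph{hint} of quality $\mu$ is an independently corrupted copy $x_v$ of $g_v^0$ with correlation $\mu$.

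Define a subtree $\cT_t$ as follows. The root has deadline $t$. At a node with deadline $u$, a child link is admitted if $b\le u$, and the child receives the deadline $\min(u,d)$. So $\cT_t$ consists of the nodes from which a message can reach $o$ by time $t$, crossing links at nondecreasing times and only while they are visible. Let
\begin{equation}
\alpha_t(\mu)=\E\Big|\,\E\big[g_o^t\,\big|\,\text{marked tree},\ (x_v)_{v\in\cT_t}\big]\Big|,\qquad\alpha^\star=\lim_{t\to\infty}\alpha_t(1).
\end{equation}
The limit exists because $\alpha_t(1)$ is nonincreasing. Indeed, the part of $\cT_{t+1}$ reached through links born after time $1$ is a shifted copy of $\cT_t$, and its spins at time $1$ separate $g_o^{t+1}$ from the hints.

\begin{theorem}\label{th:main}
In the model of Section~\ref{sec:model}, fix a window $\tau$.
\begin{enumerate}
\item[(i)] Every online algorithm with memory $o(N\log N)$ satisfies $\limsup_N\E\,q^{t_N}\le\alpha^\star$ whenever $t_N\to\infty$.
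\item[(ii)] For every $\eps>0$ there is an online algorithm with memory $O(N)$ such that $\liminf_N\E\,q^{t_N}\ge\alpha^\star-\eps$ whenever $t_N\ge(\log N)^2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:thr}
Put $w^\star_0=1/(1-\eta^2)$ and $w^\star_\ell=w_\ell$ for $\ell\ge1$. Let $1/\kappa_c(\xi,\eta,\tau)$ be the largest eigenvalue of the trace class matrix
\begin{equation}
K_{\ell\ell'}=\sqrt{w^\star_\ell w^\star_{\ell'}}\;\eta^{2|\ell-\ell'|},\qquad\ell,\ell'\ge0.
\end{equation}
Then $\alpha^\star>0$ if and only if $a^2c(1-\xi)>\kappa_c(\xi,\eta,\tau)$.
\end{theorem}

\subsection*{The threshold on the tree}
Let $C_v=\E[g_o^tg_v^0\mid\text{marked tree}]$ and $V_t=\sum_{v\in\cT_t}C_v^2$. The next proposition gives one half of Theorem~\ref{th:thr}. The other half is completed in Section~\ref{sec:alg}.

\begin{proposition}\label{pr:tree}
If $\kappa\le\kappa_c$, then $\alpha^\star=0$. If $\kappa>\kappa_c$, then $\sup_t\E\sqrt{V_t}=\infty$.
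\end{proposition}

\begin{proof}
Let $T_{\ell\ell'}=\kappa\sqrt{w_\ell w_{\ell'}}\,\theta^{|\ell-\ell'|}$ and $\chi=\sum_{k\ge0}(T^k)_{00}$. Let $T_t$ be the $t\times t$ corner of $T$ and $\chi_t\uparrow\chi$ the corresponding sum. We first show that
\begin{equation}\label{eq:chi}
\kappa\le\kappa_c\iff\theta\chi\le1.
\end{equation}
Rescaling coordinate $0$ shows that $\kappa\le\kappa_c$ means $\theta e_0e_0^\top\le \mathrm{Id}-T$ as quadratic forms. The matrix $T$ is positive semidefinite and has a nonnegative top eigenvector whose coordinate $0$ is positive. So if $\|T\|\ge1$, both sides of \eqref{eq:chi} fail. If $\|T\|<1$, both say that $\theta\,((\mathrm{Id}-T)^{-1})_{00}\le1$.

Open each bond independently, with probability the square of its correlation. Let $P_t(s)$ be the probability that $(o,s)$ has an open path to time $0$ within $\cT_t$, and let $p_t=P_t(t)$. We use information percolation \cite[Theorem 5]{PW}: in a broadcast on a finite tree, the mutual information between one spin and a set of spins is at most $\log2$ times the probability that they are connected. By truncation, martingale convergence and Pinsker's inequality, $\alpha_t(1)^2\le2p_t\log2$.

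Let $I_s$ be the open time interval around $s$ at the root. Poisson thinning gives
\begin{equation}\label{eq:perc}
1-P_t(s)=\E\Big[\mathbf 1\{0\notin I_s\}\exp\Big(-\kappa\sum_{b\in I_s,\ 1\le b\le t}\bar P_t(b)\Big)\Big],\qquad\bar P_t(b)=\E\,P_{\min(t,d)}(b).
\end{equation}
Put $u_0=p_t$ and $u_\ell=\sqrt{w_\ell}\,\big(P_t(t-\ell)-P_{t-1}(t-\ell)\big)\ge0$ for $1\le\ell<t$. From $t-1$ to $t$, the term $b=t-\ell$ of the sum in \eqref{eq:perc} increases by $\sqrt{w_\ell}\,u_\ell$. Since $\P(b\in I_s)=\theta^{|s-b|}$ and $1-e^{-y}\le y$,
\[
P_t(s)-P_{t-1}(s)\le\kappa\sum_{\ell<t}\theta^{|s-t+\ell|}\sqrt{w_\ell}\,u_\ell.
\]
For $s=t$ we may subtract $(1-\theta)\varphi(\kappa p_t)$ on the right, where $\varphi(y)=y-1+e^{-y}$. This is because with probability $1-\theta$ the sum consists of the single term $b=t$. As $P_{t-1}(t)=\theta p_{t-1}$, we obtain the entrywise inequality
\[
u\le T_tu+\big(\theta p_{t-1}-(1-\theta)\varphi(\kappa p_t)\big)e_0.
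\]
If $\theta\chi\le1$, then $(\mathrm{Id}-T_t)^{-1}$ has nonnegative entries and $1\le\chi_t\le1/\theta$. Hence $p_t\le p_{t-1}-(1-\theta)\varphi(\kappa p_t)$, and $p_t\to0$.

Now let $\theta\chi>1$. Let $Q_t(s)$ be the expected number of open paths from $(o,s)$ to time $0$ within $\cT_t$, so that $Q_t(t)=\E V_t$. Then
\[
Q_t(s)=\theta^s+\kappa\sum_{b=1}^t\theta^{|s-b|}\,\E\,Q_{\min(t,d)}(b).
\]
Suppose that $\E V_t\le1$ for all $t$. Then $Q_t(s)\le\theta^{-|t-s|}$ is finite. Defining $u$ as before with $Q$ in place of $P$ gives $u=T_tu+\theta\,\E V_{t-1}\,e_0$. So $\E V_t\ge\theta\chi_t\,\E V_{t-1}$, which forces $\E V_t\to\infty$, a contradiction. Thus $\E V_{t_0}>1$ for some $t_0$.

Start from the spin $(o,kt_0)$. Take as offspring of $(v,s)$ the spins at time $s-t_0$ joined to it by an open path that descends from $v$, with deadline $s$, through links born in $(s-t_0,s]$. Different individuals use disjoint bonds, and all their nodes lie in $\cT_{kt_0}$. This is a Galton--Watson process with mean $\E V_{t_0}>1$, so its generation size $Y_k$ tends to infinity with positive probability. Finally $V_{kt_0}\ge\E[Y_k\mid\text{marked tree}]$, and Jensen's inequality gives $\E\sqrt{V_{kt_0}}\ge\E\sqrt{Y_k}\to\infty$.
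\end{proof}

\subsection*{Boundary and initial conditions}
We need two facts: distant boundary spins do not matter, and neither does the quality of old hints. For homogeneous trees such statements were studied in \cite{ACGP} and proved in general by Yu and Polyanskiy \cite{YP}. We borrow their idea of asking how much noise makes one observation worse than another, which builds on the stringy tree comparison of \cite{EKPS}. We work in the less noisy order, in its $\chi^2$ form \cite{MP}.

An observation $U$ of a uniform spin is \emph{symmetric} if flipping the spin acts on its law as an involution of its values. It is then equivalent to a copy of the spin with a known random correlation $|m_U|$, where $m_U$ is the posterior mean. Write $U*V$ for a pair of conditionally independent observations of one spin. For $\beta\in[0,1]$, write $\beta U$ for the observation $U$ made on a copy of the spin with correlation $\beta$. Put
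\[
\Phi_z(U)=\E\frac{m_U^2}{1-zm_U^2},\qquad U\preceq V\iff\Phi_z(U)\le\Phi_z(V)\ \text{ for all }z\in[0,1).
\]

\begin{lemma}\label{le:chan}
The following hold for symmetric observations.
\begin{enumerate}
\item[(a)] The order $\preceq$ is preserved by mixtures, by $U\mapsto\beta U$ and by $U\mapsto U*W$.
\item[(b)] If $U$ is a randomized function of $V$, then $\Phi_z(V)-\Phi_z(U)\ge\Phi_0(V)-\Phi_0(U)=\E(m_V-m_U)^2$.
\item[(c)] $\Phi_z(\beta U*\beta V)\ge\Phi_z(\beta(U*V))+\beta^2(1-\beta^2)^2\,\Phi_0(U)\Phi_0(V)$.
\item[(d)] For $\beta,\beta'\le\beta_1<1$, we have $|\Phi_z(\beta U)-\Phi_z(\beta'V)|\le C(\beta_1)\,\E|\beta m_U-\beta'm_V|$ for all $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Mixtures are clear, and $\Phi_z(\beta U)=\beta^2\Phi_{z\beta^2}(U)$. If the spin has prior mean $y$, then $\Phi_{y^2}(U)$ is the Fisher information of $U$ about $y$. Let $y'$ be the posterior mean after $W$. The chain rule for Fisher information gives
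\[
\Phi_{y^2}(U*W)=\Phi_{y^2}(W)+\E_y\big[(\partial y'/\partial y)^2\,\Phi_{y'^2}(U)\big],
\]
where outcomes with $|y'|=1$ contribute zero. This is monotone in $U$.

(b) The function $m^2/(1-zm^2)-m^2$ is convex, so Jensen's inequality applies.

(c) By conditioning and continuity, assume that $|m_U|=u$ and $|m_V|=v$ are constant, with $v\le u<1$. The absolute posterior means of $\beta(U*V)$ and of $\beta U*\beta V$ take, respectively, the values
\[
\frac{\beta(u\pm v)}{1\pm uv}\qquad\text{and}\qquad\frac{\beta(u\pm v)}{1\pm\beta^2uv}.
\]
Both have expectation $\beta u$, and the second pair encloses the first. By the convexity in (b), the gain in $\Phi_z$ is at least the gain in $\Phi_0$. With $p=u^2v^2$, the latter equals
\[
\beta^2(1-\beta^2)\,p\ \frac{2-(u^2+v^2)(1+\beta^2)+2\beta^2p}{(1-\beta^4p)(1-p)}.
\]
Since $u^2+v^2\le1+p$, the fraction is at least $1-\beta^2$.

(d) The functions $m^2/(1-zm^2)$ are uniformly Lipschitz on $[-\beta_1,\beta_1]$.
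\end{proof}

By (a) and (c), if an observation is built from pieces by $*$ and by scalings, then scaling the whole by $\beta$ is $\preceq$ scaling every piece by $\beta$. We call this \emph{distributing the noise}.

\begin{lemma}\label{le:bdry}
For every $L$ and $\delta>0$ there is $\rho\geq1$ with the following property. Take any finite tree of depth at most $\rho$, with birth times in $[1,L]$. Let $U$ consist of all the spins $g_v^0$ and any conditionally independent symmetric observations of single spins at times in $[1,L]$. Let $U^+$ add the trajectories up to time $L$ of the nodes at depth $\rho$. Then $H(g_o^s|U)-H(g_o^s|U^+)\le\delta$ for $1\le s\le L$.
\end{lemma}

\begin{proof}
Consider one trajectory, with symmetric observations $W=(W_1,\dots,W_L)$ of its spins at times $1,\dots,L$. Let $\cN_\beta(W)$ be the observation of $g^s$ formed by $W$ and a hint of quality $\beta$. Distributing the noise gives $\beta\cN_1(W)\preceq\cN_\beta(\beta W)$.

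Fix $\beta_1<1$. Suppose that $\beta\le\beta_1$ and that each $|m_{W_b}|$ is constant. Given $\cN_\beta(\beta W)$, the trajectory is a ferromagnetic chain in finite fields. So both values of $g^0$ are possible, and they give different conditional means of $g^s$. Hence $\Phi_0(\cN_1(\beta W))-\Phi_0(\cN_\beta(\beta W))>0$. By compactness this gap is bounded below uniformly in $\beta$, $s$ and the constants, and by mixing it is bounded below for all $W$. Parts (b) and (d) of Lemma~\ref{le:chan} now give $\delta_1>0$, which we may take to divide $\beta_1$, such that
\begin{equation}\label{eq:gain}
(\beta+\delta_1)\,\cN_1(W)\preceq\cN_1(\beta W)\qquad\text{whenever }\beta+\delta_1\le\beta_1.
\end{equation}

Let $U_{v,s}$ and $U^+_{v,s}$ be the data in the subtree of $v$, viewed as observations of $g_v^s$. At depth $\rho$ we have $\beta U^+_{v,s}\preceq U_{v,s}$ with $\beta=0$. Suppose this holds with some $\beta$ for all children of $v$ and all times. Let $W_b$ and $W_b^+$ collect the data attached to $v$ at time $b$. Distributing the noise gives $\beta W_b^+\preceq W_b$, so \eqref{eq:gain} gives $(\beta+\delta_1)U^+_{v,s}\preceq U_{v,s}$.

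With $\rho=\beta_1/\delta_1$ we get $\beta_1U^+\preceq U$ at the root. Therefore $\E(m_{U^+}-m_U)^2\le1-\beta_1^2$. Take $\beta_1$ close to $1$ and use the uniform continuity of the binary entropy.
\end{proof}

\begin{lemma}\label{le:robust}
If $\alpha^\star>0$, then $\alpha_t(\mu)\to\alpha^\star$ for every $\mu\in(0,1)$.
\end{lemma}

\begin{proof}
For $t\ge s\ge1$, let $U_{t,s}$ and $W_{t,s}$ be the observations of $g_o^s$ given by $\cT_t$ with hints of quality $1$ and $\mu$. Call $\beta$ admissible if $\beta U_{t,s}\preceq W_{t,s}$ for all large $s$ and all $t\ge s$. Distributing the noise on finite truncations and passing to the limit shows that $\mu$ is admissible.

Fix $\beta_1\in(\mu,1)$ and an admissible $\beta\in[\mu,\beta_1)$. Let $\tilde U$ be the part of $U_{t,s}$ behind the root links born after time $s-\ell$. The remaining data act on $g_o^s$ only through $g_o^{s-\ell}$. Given $\tilde U$, the root trajectory is a Markov chain. Its transition means have the form $g\mapsto(\eta g+h)/(1+\eta hg)$ with $|h|\le1$, and the two values differ by at most $2\eta$. Hence $|m_{U_{t,s}}-m_{\tilde U}|\le2\eta^\ell$.

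Split the root links born at $s$ into two independent Poisson$(\lambda/2)$ families. Write $\tilde U=U'*U''$, where $U'$ comes from the first family. Since $\Phi_0(U_{u,s})\ge(\alpha^\star)^2$ for $u\ge s$, both $\Phi_0(U')$ and $\Phi_0(U'')$ are at least $c_0=(1-e^{-\lambda/2})a^2(\alpha^\star)^2$. For large $s$, admissibility applies to all children involved. Distributing the noise and using Lemma~\ref{le:chan},
\[
\Phi_z(W_{t,s})\ge\Phi_z(\beta U'*\beta U'')\ge\Phi_z(\beta\tilde U)+\mu^2(1-\beta_1^2)^2c_0^2\ge\Phi_z\big((\beta+\delta_1)U_{t,s}\big).
\]
The last step holds by (d) if $\beta+\delta_1\le\beta_1$ and $\delta_1+2\eta^\ell$ is below a constant independent of $\beta$. After finitely many steps $\beta_1$ is admissible. So $|\alpha_t(1)-\alpha_t(\mu)|\le(1-\beta_1^2)^{1/2}$ for large $t$, and $\beta_1$ is arbitrary.
\end{proof}

\section{Bounded memory inference}\label{sec:lower}

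We prove Theorem~\ref{th:main}(i). Fix $L$, shift time so that $t_N$ becomes $L$, and reveal the whole past up to time $0$. It suffices to show that $\limsup_N\E q^L\le\alpha_L(1)$. Write $X_i=(g_i^0,\dots,g_i^L)$ and $X=(X_i)_i$. We construct a summary $S_t$ that records the result of message passing, and show that the state of the algorithm adds almost nothing to it.

\subsection*{A Poisson model}
Given $X$, let $\cG$ be the following directed multigraph. For each $1\le b\le L$ and each ordered pair $(i,j)$, loops included, it has a Poisson number of links with tail $i$, head $j$ and birth time $b$, of mean $\frac\lambda{2N}(1+ag_i^bg_j^b)$. Each link has an independent expiry $d$ as on the tree, and stands for an edge of the snapshots $b,\dots,d-\tau$. Links born together are numbered in random order.

Condition on $X$ and the past. For a pair absent from $A^0$, the true list of links born in $[1,L]$, with their lifetimes, is within $O(N^{-2})$ of the Poisson list in total variation. For a pair present in $A^0$, the first redrawing time and the list are jointly within $O(N^{-1})$ of a geometric time and an independent Poisson list. So the two models can be coupled with $O(1)$ exceptional pairs in expectation.

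Let $\Delta$ list the exceptional pairs with their true histories on $[1,L]$. Then $H(\Delta)=O(\log N)$. Let $R$ consist of $\omega$, the past and the geometric times. It is independent of $(X,\cG)$ given $g^0$. Put
\[
Z_t=(R,\Delta,M_1,\dots,M_t).
\]
Both $Z_t$ and $\hat g^t$ are functions of $Z_{t-1}$ and the links of $\cG$ visible at $t$.

We use the local convergence of inhomogeneous random graphs with finitely many types \cite[Chapter 3]{vdH}. For any fixed radius, the fraction of nodes of $\cG$ with a given neighbourhood, including marks and trajectories, converges in probability to its probability on the tree of Section~\ref{sec:tree}. Here the tree is restricted to $b\le L$ and its links are directed at random.

\subsection*{The summary}
Fix an integer $r$, and perform $r$ rounds of communication at each time $t=1,\dots,L$. Each end of a link already born has an \emph{entry}: the marks, whether the end is a head or a tail, and the list of messages it has received. The \emph{colour} of node $i$ is $g_i^0$ together with the multiset of entries of its ends. In a round, each end of a visible link sends to the other end the colour of its node, with its own entry deleted. Let $c_i^t$ be the colour after the last round of time $t$. The \emph{class} of a link consists of its two entries.

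We use three properties of this construction, which follows the coloured configuration model of \cite{BC}.
\begin{enumerate}
\item[(P1)] A colour determines the earlier colours of the node and the messages sent by each of its ends. So it determines how many heads and tails of each class the node owns.
\item[(P2)] Exchanging the heads of two expired links of the same class changes no colour and no class. This follows by induction on the rounds.
\item[(P3)] All colours and classes together have entropy $O(N)$, with a constant depending on $r$ and $L$. Indeed, each can be written with length proportional to the total size of the marks along the walks of length at most $rL+1$ from its node or link. The expected sum of these lengths is $O(N)$.
\end{enumerate}

The summary $S_t$ contains the colours $c_i^t$, the class and the tail of every link born by time $t$, and the heads of those with $d>t$. In particular $S_0=g^0$. Let $D_t$ be the list of heads of the links with $d=t$, and put $F_t=(S_t,D_t)$. Then $F_t$ is equivalent to $(S_{t-1},\cG_t)$, where $\cG_t$ denotes the links born at $t$.

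By (P1) and (P2), the assignments of hidden heads compatible with the summary are exactly the \emph{arrangements}, within each class, of a known multiset of heads. Therefore
\begin{equation}\label{eq:post}
\P(X\mid F_t)\ \propto\ \Psi(X)\prod_{ij\text{ visible at }t}\big(1+a\,g_i^{b}g_j^{b}\big),
\end{equation}
where $b$ is the birth time of the link, and \emph{$\Psi$ depends on $X$ only through the number of nodes with each value of $(c_i^{t-1},X_i)$}. In fact $\Psi$ is the product of the prior given $g^0$, the Poisson factor $\exp\big(-\frac{\lambda a}{2N}\sum_{b=1}^t(\sum_ig_i^b)^2\big)$, and a sum over arrangements for each class with $d<t$. Such a sum depends only on the numbers of positive tails and positive heads in the class, and (P1) applies.

Let $\tilde c_i$ be the colour just before the last round of time $t$. The first step is that a little extra information cannot improve on it.

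\begin{lemma}\label{le:local}
For every $\delta>0$ there are $\eps>0$ and $r_0$ such that the following holds for all $r\ge r_0$ and $1\le b,t\le L$. If $Z$ is any random variable with $I(X;Z|F_t)\le\eps N+o(N)$, then
\[
\sum_iI(g_i^b;F_t,Z\mid\tilde c_i)\le\delta N+o(N).
\]
\end{lemma}

\begin{proof}
Take $\rho$ from Lemma~\ref{le:bdry} with $\delta/2$, and $r_0=\rho+1$. Let $U_i$ be the isomorphism type of the ball of radius $\rho$ around $i$ in the visible graph, with marks, directions and the colours $c^{t-1}$ of its nodes. Let $U_i^+$ also include the trajectories at distance $\rho$. If the ball is a tree, then $\tilde c_i$ determines $U_i$.

On the limiting tree, $U_o$ is equivalent to the ball, its spins $g_v^0$, and the entries at time $t-1$ of the links leaving it. Each such entry is a function of the marks, directions and time-$0$ spins in the branch behind the link. So these entries are conditionally independent symmetric observations of single spins. Local convergence and Lemma~\ref{le:bdry} give
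\begin{equation}\label{eq:up}
H(g_i^b|\tilde c_i)\le H(g_o^b|U_o^+)+\delta/2+o(1).
\end{equation}

Now declare each node a centre independently with probability $\pi$. A centre is \emph{good} if its ball is a tree and no other centre is within distance $2\rho$. Good balls are disjoint. Let $O$ consist of $F_t$, the centres, and the trajectories of all nodes at distance at least $\rho$ from every good centre. Let $\sigma^\circ$ be the list of spins $g_i^b$ of the good centres.

If two good centres have the same type $U^+$, exchanging the interior trajectories of their balls along an isomorphism preserves \eqref{eq:post}. So, given $O$, the list $\sigma^\circ$ is exchangeable within each type. Suppose $n_u$ good centres have type $u$, and $k_u$ of them are positive. By local convergence and Fatou's lemma,
\[
H(\sigma^\circ|O)\ge\E\sum_u\log\binom{n_u}{k_u}\ge\pi N\,\P(\mathcal I)\,H(g_o^b\mid U_o^+,\mathcal I)-o(N).
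\]
Here $\mathcal I$ is the event that no other centre is within distance $2\rho$ of $o$. The probability of its complement is $O(\pi)$, uniformly in $r$. Hence we can fix $\pi$, independently of $r$, so that the right side is at least $\pi N\big(H(g_o^b|U_o^+)-\delta/4\big)-o(N)$.

On the other hand, the chain rule and subadditivity give
\[
H(\sigma^\circ|O)=I(\sigma^\circ;Z|O)+H(\sigma^\circ|O,Z)\le I(X;Z|F_t)+\pi\sum_iH(g_i^b|F_t,Z).
\]
Take $\eps=\pi\delta/4$ and compare with \eqref{eq:up}.
\end{proof}

\subsection*{Forgetting the expired links}
The next lemma is the only place where the memory bound is used.

\begin{lemma}\label{le:forget}
For every $\delta>0$ there are $\eps>0$ and $r_0$ such that, for $r\ge r_0$ and $1\le t\le L$,
\[
I(X;Z_t|F_t)\le\eps N+o(N)\quad\Longrightarrow\quad I(X;Z_t|S_t)\le\delta N+o(N).
\]
\end{lemma}

\begin{proof}
Drop the index $t$. Expanding $I(X;Z,D|S)$ in two ways gives
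\begin{equation}\label{eq:chain}
I(X;Z|S)=I(X;Z|F)+I(X;D|S)-I(X;D|S,Z).
\end{equation}
We show that the last two terms nearly cancel. Let $n_{jb}$ be the number of links with head $j$ and marks $(b,t)$. It is a function of $\tilde c_j$. Let $\sigma$ list, for each link with $d=t$, the spin of its head at its birth time. Write $h(g|Y)$ for the entropy of the conditional law of $g$ given $Y$, a random variable with mean $H(g|Y)$.

\emph{Upper bound on $I(X;D|S)$.} Suppose the expiring class $\gamma$ has $m_\gamma$ links, of which $k_\gamma$ have a positive head. Given $(\sigma,X,S)$, the list $D$ is uniform among the arrangements consistent with $\sigma$, since they all have the same likelihood. These form a fraction $\prod_\gamma\binom{m_\gamma}{k_\gamma}^{-1}$ of all arrangements. Thus
\[
I(X;D|S)=H(D|S)-H(D|\sigma,X,S)-H(\sigma|X,S)\le\E\sum_\gamma\log\binom{m_\gamma}{k_\gamma}-H(\sigma|X,S).
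\]
The class of an expiring link determines the colour $\tilde c_j$ of its head. By exchangeability of the nodes, $p=\P(g_j^b=1|\tilde c_j)$ is therefore constant on the class. Using $\binom mk\le p^{-k}(1-p)^{-(m-k)}$, we get
\begin{equation}\label{eq:A}
I(X;D|S)\le\E\sum_{j,b}n_{jb}\,h(g_j^b|\tilde c_j)-H(\sigma|X,S).
\end{equation}

\emph{Lower bound on $I(X;D|S,Z)$.} Let $J=\lfloor\frac12\log_2N\rfloor$. Draw replicas $Y=(X^1,\dots,X^J)$ independently from $\P(X|F,Z)$, and write $g_j^{b,k}$ for the spins of $X^k$. By conditional independence,
\begin{equation}\label{eq:rep}
J\,I(X;D|S,Z)\ge I(Y;D|S,Z)\ge H(D|S,Z)-H(D|Y,S).
\end{equation}

Condition on $X$, $R$ and all of $\cG$ except $D$. The heads in $D$ are then independent. Each takes any given value with probability at most $4/N$, unless $|\sum_ig_i^b|>N/2$ for some $b$, which is exponentially unlikely. To recover $(S,Z)$ we need in addition only the colours, the classes, $\Delta$ and $M_1,\dots,M_t$. By (P3) and the memory bound, these have entropy $o(N\log N)$. Hence
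\begin{equation}\label{eq:B}
H(D|S,Z)\ge\E\sum_{j,b}n_{jb}\log N-o(N\log N).
\end{equation}

Next we compress $D$ with the replicas. Let $\nu_k(j,b)$ be the number of nodes whose spins at time $b$ agree with those of $j$ in the first $k$ replicas, so that $\nu_0=N$. First describe the list $\sigma$ in each replica. Then describe each head among the nodes with the right spins. Since $(X^k,D,S)$ has the law of $(X,D,S)$,
\begin{equation}\label{eq:C}
H(D|Y,S)\le J\,H(\sigma|X,S)+\E\sum_{j,b}n_{jb}\log\nu_J(j,b).
\end{equation}

Let $\Lambda$ record, for each $b$ and each word in $\{\pm1\}^J$, how many nodes carry that word at time $b$. Then $H(\Lambda)\le L\sqrt N\log(N+1)$. Put $Z^{(k)}=(X^1,\dots,X^{k-1},\Lambda)$. The replicas are independent given $(F,Z)$, so
\begin{equation}\label{eq:small}
I(X^k;Z^{(k)}|F)\le I(X;Z|F)+o(N).
\end{equation}
The ratio $\nu_k(j,b)/\nu_{k-1}(j,b)$ is the probability given to $g_j^{b,k}$ by a law on $\{\pm1\}$ that is determined by $Z^{(k)}$. Cross entropy is at least entropy, so
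\[
\E\,n_{jb}\log\frac{\nu_{k-1}(j,b)}{\nu_k(j,b)}\ge\E\,n_{jb}\,h(g_j^{b,k}|F,Z^{(k)}).
\]
Sum over $k$, and insert the result into \eqref{eq:rep}--\eqref{eq:C}. As $o(N\log N)/J=o(N)$,
\begin{equation}\label{eq:D}
I(X;D|S,Z)\ge\min_k\E\sum_{j,b}n_{jb}\,h(g_j^{b,k}|F,Z^{(k)})-H(\sigma|X,S)-o(N).
\end{equation}

\emph{The difference.} Subtract \eqref{eq:D} from \eqref{eq:A}, with $k$ the minimizer. Given $\tilde c_j$, the conditional mean of $h(g_j^b|\tilde c_j)-h(g_j^{b,k}|F,Z^{(k)})$ lies in $[0,\log2]$. So for every $n_0$,
\[
I(X;D|S)-I(X;D|S,Z)\le n_0\sum_{j,b}I(g_j^{b,k};F,Z^{(k)}\mid\tilde c_j)+\sum_{j,b}\E\,n_{jb}\mathbf 1\{n_{jb}>n_0\}+o(N).
\]
Each $n_{jb}$ is dominated by a Poisson$(\lambda)$ variable. Choose $n_0$, independently of $r$, so that the second sum is at most $\delta N/3$. By \eqref{eq:small}, Lemma~\ref{le:local} applies to $X^k$ and $Z^{(k)}$ with tolerance $\delta/(3n_0L)$, if $\eps$ is small and $r$ is large. Taking also $\eps\le\delta/3$, the claim follows from \eqref{eq:chain}.
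\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Let $\eps_t(r)=\limsup_NI(X;Z_t|S_t)/N$. Then $\eps_0(r)=0$. Given $X$, the new links $\cG_t$ are independent of $R$ and the earlier links, so $I(\cG_t;Z_{t-1}|X,S_{t-1})\le H(\Delta)$. Hence
\[
I(X;Z_t|F_t)=I(X;Z_{t-1}|S_{t-1},\cG_t)\le I(X;Z_{t-1}|S_{t-1})+H(\Delta).
\]
By Lemma~\ref{le:forget} and induction on $t$, we have $\eps_t(r)\to0$ as $r\to\infty$.

Let $Z$ consist of $Z_L$ and the sign of $\sum_i\hat g_i^Lg_i^L$, which is one more bit. For any $\delta>0$ and large $r$, Lemma~\ref{le:local} with $t=b=L$ and Pinsker's inequality give
\[
\E q^L\le\frac1N\sum_i\E\big|\E[g_i^L|F_L,Z]\big|\le\E\big|\E[g_1^L|\tilde c_1]\big|+\sqrt{2\delta}+o(1).
\]
The first term on the right converges to its value on the tree. There, the colour of the root is a function of the marked directed tree and of $(g_v^0)_{v\in\cT_L}$, so this value is at most $\alpha_L(1)$. Let $\delta\to0$ and then $L\to\infty$.
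\end{proof}

\section{Time-respecting filter (TRF) algorithm}\label{sec:alg}

If $\kappa\le\kappa_c$, then $\alpha^\star=0$ and Theorem~\ref{th:main}(ii) is trivial. Assume $\kappa>\kappa_c$. The algorithm has three parts:
\begin{enumerate}
\item a way to pass messages along visible links with $O(N)$ bits;
\item an amplification phase, which reaches a positive overlap from any initial guess;
\item a refinement phase, which raises this overlap to $\alpha^\star-\eps$.
\end{enumerate}

\subsection*{Message passing with linear memory}
A \emph{run} has integer parameters $L,r,B$. It starts from a vector $x\in\{\pm1\}^N$, at a time that we call $0$, lasts $L$ steps, and uses a fresh part of $\omega$.

The links visible at time $0$ are correlated with $x$, so we screen them out with a Bloom filter \cite{Blo}. Let $N'=\lceil2c(\tau+1)N\rceil$. Call a time \emph{sparse} if at most $N'$ pairs are visible. A given time is sparse with probability $1-e^{-\Omega(N)}$. Hash all pairs independently and uniformly into $BN'$ cells. Mark the cells of the pairs visible at time $0$, and then further cells in a fixed order until exactly $N'$ are marked. (If time $0$ is not sparse, mark every cell.) The run ignores all pairs in marked cells. So it ignores every old link and, at a sparse start, each other pair independently with probability $1/B$.

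Every node receives a uniform \emph{name} in $\{1,\dots,B\}$ and has one slot for each name. A slot stores the first time $b'$ at which a neighbour with that name was visible, and the last message $y'$ received under that name. This message is $0$ initially, and is set to $0$ if several visible neighbours share the name. At each time there are $r$ rounds. In a round, $j$ sends to each visible neighbour $i$ the number $a\,\mathsf M_b$. Here $b$ is the time in the slot of $j$ for the name of $i$, and $\mathsf M_b$ is computed from $x_j$ and the other slots by one of two rules:
\begin{itemize}
\item \emph{Linear rule:} $\mathsf M_b=\eta^bx_j+\sum\eta^{|b-b'|}y'$.
\item \emph{BP rule with parameter $\hat\mu$:} $\mathsf M_b$ is the mean of $g^b$ for one trajectory reweighted by $(1+\hat\mu x_jg^0)\prod(1+y'g^{b'})$, or $0$ if all weights vanish.
\end{itemize}
The output $y_i$ is the sign of $\mathsf M_L$ computed from all slots of $i$, with ties broken by a coin. Messages range over a finite set that does not depend on $N$, so a run uses $O(N)$ bits.

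The same procedure can be performed on the tree, ignoring each link with probability $1/B$. Let $f(\mu)=\E[y_og_o^L]$ when $x$ consists of hints of quality $\mu\in[-1,1]$. The function $f$ is odd. Given the tree, its derivative is bounded by the size of the ball of radius $rL+1$. So $f$ is differentiable, with a Lipschitz constant independent of $B$ and of the rule.

As $B\to\infty$, with probability tending to one this ball has distinct names and no ignored link. On this event let $\cT_{L,r}$ be the set of nodes whose hints reach the root; it increases to $\cT_L$ as $r\to\infty$. The linear rule then computes $\sum_{v\in\cT_{L,r}}C_vx_v$. The BP rule computes the posterior mean of $g_o^L$ given hints of quality $\hat\mu$ on $\cT_{L,r}$.

\begin{lemma}\label{le:run}
Condition on the past at a sparse start. Let $\bar x$, $\bar g$ and $\mu$ be the averages of $x_i$, $g_i^0$ and $x_ig_i^0$. Then
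\[
\E\Big(\frac1N\sum_iy_ig_i^L-f(\mu)\Big)^2+\E\Big(\frac1N\sum_iy_i\Big)^2\le C\Big(\frac1N+\bar x^2+\bar g^2\Big).
\]
\end{lemma}

\begin{proof}
The empirical law of $(g_i^0,x_i)$ is within $|\bar x|+|\bar g|$ of that of a uniform spin and a hint of quality $\mu$. Explore the links born during the run, to depth $rL+1$, from a uniform node. Poisson approximation, sampling without replacement, cycles, repeated births on one pair, and the at most $N'$ old pairs each contribute $O(1/N)$ to the total variation distance from the tree. So the two averages have means $f(\mu)$ and $0$, up to $O(1/N+|\bar x|+|\bar g|)$.

For the variances, use the Efron--Stein inequality on the independent variables of the nodes and of the pairs. The new links lie in an Erd\H os--R\'enyi graph of edge probability at most $2cL/N$ that depends only on the pair variables. Resampling a node affects only a ball of bounded radius in this graph. Resampling a pair has an effect with probability $O(1/N)$, and then only on two such balls. Ball sizes have bounded second moments, so both variances are $O(1/N)$.
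\end{proof}

\subsection*{Amplification}
Use the linear rule. Hints of quality $\mu$ have density $\prod_v(1+\mu x_vg_v^0)$ with respect to uniform signs. Hence $f'(0)=\E[y_o\sum_vC_vx_v]$, with $x$ uniform and the sum over the ball. As $B\to\infty$ this converges to
\[
\E\Big|\sum_{v\in\cT_{L,r}}C_vx_v\Big|\ \ge\ \frac1{\sqrt3}\,\E\Big(\sum_{v\in\cT_{L,r}}C_v^2\Big)^{1/2},
\]
where we used Khintchine's inequality. By Proposition~\ref{pr:tree} we can fix $L,r,B$ with $f'(0)>6$.

Moreover $f>0$ on $(0,1]$. Indeed, $y_o$ is nondecreasing in the hints and agrees with them when they are unanimous. The hints given $g_o^L=1$ and given $g_o^L=-1$ can be coupled monotonically, so that with positive probability those in the ball are all $+1$ and all $-1$ respectively. Consequently there is $\zeta>0$ such that
\begin{equation}\label{eq:amp}
\tfrac12|f(\mu)|\ge\min(3|\mu|,2\zeta)\qquad\text{for all }\mu.
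\end{equation}

The amplification phase performs consecutive runs forever, starting from any balanced vector. After each run it replaces every $y_i$ by a fair coin with probability $1/2$. It then flips majority entries until the sum lies in $\{-1,0,1\}$, and uses the result as the next $x$. Let $\mu_k$ be the signed overlap at the start of run $k$.

\begin{lemma}\label{le:amp}
Let $t\ge(\log N)^2$. With probability $1-o(1)$, uniformly in $t$, every run starting in $[t-\frac12(\log N)^2,t]$ has $|\mu_k|\ge\zeta$.
\end{lemma}

\begin{proof}
We use only the last $(\log N)^2$ steps, and nothing about the state before them. All these times are sparse with probability $1-o(1)$, so we may stop the argument at the first time that is not. Let $\bar g_k$ be the average spin at the start of run $k$. By Lemma~\ref{le:run} and the dynamics of the spins,
\[
\mu_{k+1}=\tfrac12f(\mu_k)+e_k,\qquad\E_k\,e_k^2\le C\big(\tfrac1N+\bar g_k^2\big),\qquad\E_k\,\bar g_{k+j}^2\le\theta^{Lj}\bar g_k^2+\tfrac1N,
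\]
where $\E_k$ is the expectation given the past at that start.

We claim that from any state, $|\mu_k|$ reaches $\zeta$ within $O(\log N)$ runs with probability bounded below. First wait $O(\log N)$ runs, so that the conditional mean of $\bar g_k^2$ is at most $2/N$. At the end of the next run, the following holds with probability at least $1/2$, for a constant $C_1$. The sum of the spins and the sum of the unreplaced outputs are both at most $C_1\sqrt N$ in size, and each group receives at least $N/8$ coins.

Let $\Sigma_\pm$ be the sums of the coins in the two groups, and fix a constant $K_0$. By the central limit theorem, the following has conditional probability at least some $p(K_0)>0$. We have $|\Sigma_++\Sigma_-|\le\sqrt N$, while $\Sigma_+-\Sigma_-$ has size at least $(K_0+C_1+1)\sqrt N$ and the same sign as the contribution of the unreplaced outputs to the overlap. Balancing changes the overlap by at most $(C_1+1)/\sqrt N$. So the new overlap has size at least $K_0/\sqrt N$.

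From that moment on, the errors have conditional mean square at most $C_2/N$, with $C_2$ independent of $K_0$. Put $z_j=\min(2^jK_0/\sqrt N,\zeta)$. By \eqref{eq:amp}, an overlap of size at least $z_j$ and an error of size at most $z_j$ give an overlap of size at least $z_{j+1}$. By Chebyshev's inequality, the probability of a larger error in the next $\log_2N$ runs is at most $2C_2/K_0^2+o(1)$. This is below $1/2$ for large $K_0$, which proves the claim.

The first half of the period contains an unbounded number of disjoint attempts, so one succeeds with probability $1-o(1)$. Unconditionally $\E e_k^2=O(1/N)$, so with probability $1-o(1)$ all errors in the period are at most $\zeta$. By \eqref{eq:amp} the size of the overlap then stays at least $\zeta$.
\end{proof}

The amplification phase is itself an online algorithm with memory $O(N)$. Theorem~\ref{th:main}(i) therefore gives $\alpha^\star\ge\zeta>0$, and this completes the proof of Theorem~\ref{th:thr}.

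\subsection*{Refinement}
Whenever an amplification run starts, keep a copy of its vector $x$. One step later, let $\mu$ be the signed overlap of $x$ with the current spins. In the range of Lemma~\ref{le:amp}, we have $|\mu|\ge\eta\zeta-o(1)$ with high probability. The visible links that the run does not ignore are all new. By the law of large numbers, the average of $x_ix_j$ over them is $a\mu^2+o(1)$ in probability. This gives an estimate $\hat\mu\in[0,1]$, on a grid of mesh $1/B_1$, that is within $2/B_1$ of $|\mu|$ with high probability.

Now start a second run from $x$, with the BP rule and parameters $\hat\mu$, $L_1+L$, $r_1$, $B_1$. At each of its last $L$ steps, its current output is used as $\hat g^t$. These intervals cover all large times. A bounded number of runs is active at once, so the memory is $O(N)$.

By Lemma~\ref{le:robust}, choose $L_1$ so that $\alpha_s(\eta\zeta/2)\ge\alpha^\star-\eps/3$ for all $s\ge L_1$. By martingale convergence, choose $r_1$ so that restricting these hints to $\cT_{s,r_1}$ loses at most $\eps/3$, for each $s\le L_1+L$. Hints of quality $\hat\mu\ge\eta\zeta/2$ do at least as well.

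Finally choose $B_1\ge8/(\eta\zeta)$ so large that repeated names, ignored links and the difference between $\hat\mu$ and $|\mu|$ together cost at most $\eps/3$. This is possible because the Lipschitz constant of $f$ does not depend on $B_1$ or $\hat\mu$. Lemma~\ref{le:run}, applied with duration $s$, gives $\E q^t\ge\alpha^\star-\eps-o(1)$. This proves Theorem~\ref{th:main}(ii). \qed

\section{Comparison with inference from the full history}\label{sec:comp}

Following \cite{Gha}, the full dynamic method of \cite{BLMT} is predicted to work when
\[
\kappa>\kappa_{\rm full}:=\frac{1-\eta^2}{1+\eta^2}.
\]
This condition involves $\xi$ only through the rate of new links. The online threshold behaves differently.

\begin{corollary}
The threshold $\kappa_c(\xi,\eta,\tau)$ is strictly decreasing in $\xi$ and in $\tau$. It satisfies
\[
\kappa_{\rm full}<\kappa_c(\xi,\eta,\tau)\le\kappa_c(0,\eta,0)=1-\eta^2,
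\]
and tends to $\kappa_{\rm full}$ as $\xi\to1$ or $\tau\to\infty$. If $\kappa_{\rm full}<\kappa\le\kappa_c(\xi,\eta,\tau)$, then with window $\tau$ a positive long-run overlap is possible with memory $O(N\log N)$ and impossible with memory $o(N\log N)$.
\end{corollary}

\begin{proof}
The entries of $K$ are positive on the indices with $w_\ell>0$. Raising $\xi$ or $\tau$ increases some entries and decreases none, so the Perron eigenvalue strictly increases. For $\xi=\tau=0$ it equals $w_0^\star$. Whenever $y_\ell=\sqrt{w_\ell^\star}$ is positive,
\[
\frac{(Ky)_\ell}{y_\ell}=\frac{\theta^\ell}{1-\theta}+\sum_{\ell'\ge1}w_{\ell'}\theta^{|\ell-\ell'|}<\sum_{\ell'\in\mathbb Z}\theta^{|\ell-\ell'|}=\frac1{\kappa_{\rm full}}.
\]
Pairing with the Perron vector gives $\kappa_c>\kappa_{\rm full}$. As $\xi\to1$ or $\tau\to\infty$, every $w_\ell$ tends to $1$, and testing $K$ on the indicator of a long interval gives the limit.

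If $\kappa>\kappa_{\rm full}$, choose $\tau'$ with $\kappa>\kappa_c(\xi,\eta,\tau')$. Keep the last $\tau'$ snapshots in the state, discarding any with more than $2cN$ links, and run the TRF algorithm with window $\tau'$. This takes $O(N\log N)$ bits. With high probability nothing is discarded in the period used in Section~\ref{sec:alg}. Impossibility follows from Theorems~\ref{th:main} and~\ref{th:thr}.
\end{proof}

\subsection*{Case $\xi=0$}
With the current snapshot and $o(N\log N)$ bits, tracking requires $a^2c+\eta^2>1$, and under this condition $O(N)$ bits suffice. With $O(N\log N)$ bits, the required degree drops by the factor $1+\eta^2$.

\subsection*{General case $\xi>0$}
Suppose that an observer with $\tau=0$ is shown only the links absent from the previous snapshot, as in the cleaning step of \cite{BLMT}. The proof of Section~\ref{sec:lower} then applies with $d=b$, so this observer needs $\kappa>1-\eta^2$. An observer who also sees the copied links needs only $\kappa>\kappa_c(\xi,\eta,0)$, which is strictly weaker. As $\xi\to1$ at a fixed rate of new links, the copied links recover the whole factor $1+\eta^2$.

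\section{Conclusions}

For two symmetric groups and known parameters, we found the best long-run overlap and the exact detectability threshold for online algorithms with a fixed window and $o(N\log N)$ bits of memory. Such an algorithm benefits from an expired link only through the messages that crossed it while it was visible. Hence $O(N)$ bits come arbitrarily close to the best that $o(N\log N)$ bits can do, and link lifetimes enter the threshold even though copied links carry no new information.

Three questions remain. We have not determined the best overlap with $\gamma N\log N$ bits for a fixed $\gamma>0$, where the observer must choose which links to store. We have not treated unknown parameters. Finally, Lemmas~\ref{le:bdry} and~\ref{le:robust} rely on binary symmetry, and the case of more groups is left open.

\begin{thebibliography}{99}
\bibitem{HS} P. Holme and J. Saram\"aki, Temporal networks, Phys. Rep. 519, 97 (2012).
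\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a, Phys. Rev. E 84, 066106 (2011).
\bibitem{MNS1} E. Mossel, J. Neeman and A. Sly, Reconstruction and estimation in the planted partition model, Probab. Theory Relat. Fields 162, 431 (2015).
\bibitem{MNS2} E. Mossel, J. Neeman and A. Sly, A proof of the block model threshold conjecture, Combinatorica 38, 665 (2018).
\bibitem{Mas} L. Massouli\'e, Community detection thresholds and the weak Ramanujan property, STOC (2014).
\bibitem{Gha} A. Ghasemian, P. Zhang, A. Clauset, C. Moore and L. Peel, Detectability thresholds and optimal algorithms for community structure in dynamic networks, Phys. Rev. X 6, 031005 (2016).
\bibitem{DCT} L. Dall'Amico, R. Couillet and N. Tremblay, Community detection in sparse time-evolving graphs with a dynamical Bethe-Hessian, arXiv:2006.04510 (2020).
\bibitem{BLMT} P. Barucca, F. Lillo, P. Mazzarisi and D. Tantari, Disentangling group and link persistence in dynamic stochastic block models, arXiv:1701.05804 (2017).
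\bibitem{BK} X. Boyen and D. Koller, Tractable inference for complex stochastic processes, UAI (1998).
\bibitem{MKTZ} A. Manoel, F. Krzakala, E. W. Tramel and L. Zdeborov\'a, Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing, Allerton Conference (2017).
\bibitem{Wu} Y. Wu, M. Bateni, A. Linhares, F. M. G. de Almeida, A. Montanari, A. Norouzi-Fard and J. Tardos, Streaming belief propagation for community detection, arXiv:2106.04805 (2021).
\bibitem{JKLM} V. Jain, F. Koehler, J. Liu and E. Mossel, Accuracy-memory tradeoffs and phase transitions in belief propagation, arXiv:1905.10031 (2019).
\bibitem{YLP} S.-Y. Yun, M. Lelarge and A. Proutiere, Streaming, memory limited algorithms for community detection, arXiv:1411.1279 (2014).
\bibitem{Raz} R. Raz, Fast learning requires good memory: a time-space lower bound for parity learning, FOCS (2016).
\bibitem{GHPS} S. Garg, J. Hastings, C. Pabbaraju and V. Sharan, A unified approach to memory-sample tradeoffs for detecting planted structures, arXiv:2603.00770 (2026).
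\bibitem{PW} Y. Polyanskiy and Y. Wu, Strong data-processing inequalities for channels and Bayesian networks, in Convexity and Concentration, Springer (2017).
\bibitem{ACGP} E. Abbe, E. Cornacchia, Y. Gu and Y. Polyanskiy, Stochastic block model entropy and broadcasting on trees with survey, COLT (2021).
\bibitem{YP} Q. Yu and Y. Polyanskiy, Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations, IEEE Trans. Inf. Theory 70 (2024).
\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Broadcasting on trees and the Ising model, Ann. Appl. Probab. 10, 410 (2000).
\bibitem{MP} A. Makur and Y. Polyanskiy, Comparison of channels: criteria for domination by a symmetric channel, IEEE Trans. Inf. Theory 64, 5704 (2018).
\bibitem{vdH} R. van der Hofstad, Random Graphs and Complex Networks, Vol. 2, Cambridge University Press (2024).
\bibitem{BC} C. Bordenave and P. Caputo, Large deviations of empirical neighborhood distribution in sparse random graphs, Probab. Theory Relat. Fields 163, 149 (2015).
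\bibitem{Blo} B. H. Bloom, Space/time trade-offs in hash coding with allowable errors, Commun. ACM 13, 422 (1970).
\end{thebibliography}

\end{document}
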